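\documentclass[review]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Integral tests for the stability of stochastic differential equations driven by time-changed Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic differential equation (SDE) driven by a time-changed Brownian motion has two Lyapunov operators, $L_1$ for physical time and $L_2$ for the inverse subordinator. Wu proved stochastic stability when $L_1V\le0$ and $L_2V\le0$. We allow either sign condition to fail, and ask which bounds $L_1V\le a(V)$, $L_2V\le b(V)$, $|V_xg|\ge|\sigma(V)|$ force stability. Two explicit integral tests, one for $a<0$ and one for $a>0$, give stochastic asymptotic stability of Lipschitz equations in any dimension. Under monotonicity assumptions near the origin and tail conditions on the subordinator, the tests are also necessary: when they fail, a scalar equation obeying the same bounds is unstable. These assumptions are automatic for stable subordinators and bounds built from powers, exponentials, logarithms and analytic functions. We also give a sufficient condition for global stability, and examples whose stability changes at a critical index of the subordinator.
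\end{abstract}

\end{frontmatter}

\section{Introduction}

Lyapunov functions are the main tool for deciding whether an equilibrium of a stochastic differential equation (SDE) is stable, see \cite{Khas,Mao}. Systems whose noise is interrupted by long trapping periods are described by the time-changed SDEs of Kobayashi \cite{Kob},
\begin{equation}\label{sde}
\dd X(t)=\rho(t,E_t,X(t))\,\dd t+f(t,E_t,X(t))\,\dd E_t+g(t,E_t,X(t))\,\dd B_{E_t},\qquad X(0)=x_0 .
\end{equation}
Here $E$ is the inverse of a subordinator $U$ that is independent of the Brownian motion $B$. The equation runs on two clocks. Accordingly, It\^o's formula for $V(t,E_t,X(t))$ has two drift terms, $L_1V\,\dd t$ and $L_2V\,\dd E_t$.

For scalar equations and a $\beta$-stable subordinator, Wu \cite{Wu} proved that $L_1V\le0$ and $L_2V\le0$ imply stochastic stability, and gave asymptotic and global versions under stronger negativity assumptions. Nane and Ni \cite{NN1} extended these theorems, with the same sign conditions, to L\'evy noise and general subordinators. Functional equations with Markovian switching are treated in \cite{ZY}. In \cite[Theorem 3.1]{NN2}, Nane and Ni considered the linear bounds
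\[
L_1V\le c_2V,\qquad L_2V\le c_3V,\qquad |V_xg|^2\ge c_4V^2 ,
\]
and obtained almost sure exponential stability when $c_2<0$ and $E_t/t\to0$. There $L_2V$ may be positive, because a linear restoring drift in physical time dominates everything that runs on the slower clock. The stability conditions of \cite{Wu,NN1,NN2} just described do not involve $\beta$. They therefore cannot apply when the two clocks compete and the outcome depends on $\beta$.

In this paper we study that competition, for Brownian noise, under the nonlinear bounds
\begin{equation}\label{type}
L_1V\le a(V),\qquad L_2V\le b(V),\qquad |V_xg|\ge|\sigma(V)| .
\end{equation}
Theorem \ref{thm1} replaces Wu's two inequalities by one nonlocal inequality and contains Wu's stability theorem. Our main results, Theorems \ref{thm2} and \ref{thm3}, are integral tests for $a<0$ and for $a>0$. Under tail and monotonicity conditions they are necessary and sufficient for \eqref{type} to force stability. For stable subordinators and elementary $a,b,\sigma$ with $a\not\equiv0$ near the origin, no case is left undecided (Corollary \ref{cor}). Necessity refers to the bounds \eqref{type}; we do not claim that every stable equation has such a Lyapunov function. Theorem \ref{thm4} is a sufficient condition for global stability.

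For instance, let $U$ be $\beta$-stable and $q>0$, and suppose that near the origin
\begin{equation}\label{sample}
x\cdot\rho\le-|x|^{2+q},\qquad x\cdot f+\tfrac12|g|^2\le c\,|x|^{2+q\beta}.
\end{equation}
Then a Lipschitz equation of any dimension is stochastically asymptotically stable if $c<\Gamma(\beta)q^{\beta-1}$, and this is false for $c=\Gamma(\beta)q^{\beta-1}$.

Several ideas in the proofs come from earlier work. We observe the solution at the times $U_s$, as in the duality theorem of \cite{Kob}. The $\dd t$-drift then acts through jumps along its flow, as in the equations of Marcus \cite{Marcus}. For a scalar autonomous equation with $g=0$ and drifts of opposite signs, straightening this flow gives a storage or a risk process. Their recurrence is studied in \cite{HR,BRT,Yam,BMS}. In particular, Yamazato \cite{Yam} characterized transience for stable input and a power release rate, so the threshold in the noise-free storage case of Example \ref{ex1} is due to him. The use of test functions in near-critical cases goes back to Lamperti \cite{Lam}; see \cite{LYZ,MYZ} for SDEs with one-sided jumps. Instability is proved by Khasminskii's method \cite{Khas}, with a function that is infinite at the origin. What we add is the passage to non-autonomous systems satisfying only \eqref{type}, and matching super- and subsolutions that make the tests exact, including in the critical window and in the presence of noise. Two examples close the paper.

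\section{Time-changed stochastic differential equations}

Let $U$ be a strictly increasing subordinator without killing, with drift $d_0\ge0$ and L\'evy measure $\nu\ne0$. Write $\bar\nu(u)=\nu(u,\infty)$. Then $\mathbb{E}e^{-\lambda U_s}=e^{-s\phi(\lambda)}$, where
\begin{equation}\label{phi}
\phi(\lambda)=d_0\lambda+\lambda\int_0^\infty e^{-\lambda u}\bar\nu(u)\,\dd u
\end{equation}
is increasing and concave. The following conditions, in which $C>0$ is a constant, are assumed only where they are named:
\begin{align}
\int_t^\infty\frac{\bar\nu(u)}{1+u}\,\dd u&\le C\bar\nu(t)\quad\text{for all }t>0,\tag{T1}\label{T1}\\
\phi(1/t)&\le C\bar\nu(t)\quad\text{for all }t\ge1.\tag{T2}\label{T2}
\end{align}
The $\beta$-stable subordinator, $0<\beta<1$, has $\phi(\lambda)=\lambda^\beta$ and $\bar\nu(u)=u^{-\beta}/\Gamma(1-\beta)$, and satisfies both. Condition \eqref{T1} holds whenever $t^\varepsilon\bar\nu(t)$ is eventually nonincreasing for some $\varepsilon>0$, so it also covers tempered stable and gamma subordinators.

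The inverse $E_t=\inf\{s>0:U_s>t\}$ is continuous, tends to infinity, and equals $s$ exactly on $[U_{s-},U_s]$. Let $B$ be a Brownian motion of any finite dimension, independent of $U$. Let $(\mathcal F_s)$ be the usual augmentation of the filtration generated by $(B,U)$, and put $\mathcal G_t=\mathcal F_{E_t}$. Unlike \cite{Wu}, we do not reveal the path of $E$ at time zero, because we shall compensate the jumps of $U$. By uniqueness, this does not change the solution.

\begin{assum}\label{assum}
The coefficients $\rho,f,g$ are continuous on $\R_+\times\R_+\times\R^n$, vanish at $x=0$, and are Lipschitz in $x$ uniformly in the two time variables.
\end{assum}

This assumption is in force throughout. Under it, \eqref{sde} has a unique continuous $(\mathcal G_t)$-adapted solution (\cite[Lemma 4.1]{Kob}; for systems see \cite[Chapter V, Theorem 7]{Protter}). The solution with $x_0=0$ is the trivial solution $X\equiv0$.

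\begin{lem}\label{basic}
\begin{enumerate}
\item[1)] Each $U_s$ is a $(\mathcal G_t)$-stopping time and $\mathcal G_{U_s}=\mathcal F_s$. If $M$ is a stochastic integral with respect to $B_E$, then $M_{U_s}$ is a continuous $(\mathcal F_s)$-local martingale.
\item[2)] For every locally bounded Borel function $h$,
\[
\int_0^{U_s}h\,\dd E=\int_0^sh(U_r)\,\dd r,\qquad
\int_0^{U_s}h\,\dd t=d_0\int_0^sh(U_r)\,\dd r+\sum_{r\le s}\int_{U_{r-}}^{U_r}h\,\dd t .
\]
\item[3)] If $x_0\ne0$, then almost surely $X(t)\ne0$ for all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
1) We have $\{U_s<t\}=\{E_t>s\}\in\mathcal G_t$. If $H\in\mathcal G_{U_s}$ and $\varepsilon>0$, then $H$ is the union over rational $t$ of the sets $H\cap\{U_s\le t\}\cap\{E_t\le s+\varepsilon\}\in\mathcal F_{s+\varepsilon}$. Hence $H\in\mathcal F_s$. Conversely, $U_r$ and $B_r=B_{E_{U_r}}$ are $\mathcal G_{U_s}$-measurable for $r\le s$. The bracket of $M$, and so $M$ itself, is constant on each $[U_{s-},U_s]$. A continuous local martingale that is constant across the jumps of a finite time change remains a continuous local martingale after the time change \cite[Proposition V.1.5]{RY}.

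2) For continuous $h$ these are the change-of-variable formulas for monotone functions. A monotone class argument gives the general case.

3) The coefficients are bounded by a multiple of $|x|$. Before the first zero of $X$, It\^o's formula therefore writes $\log|X(t)|-\log|x_0|$ as a sum of integrals of bounded processes against $\dd t$, $\dd E_t$ and $\dd B_{E_t}$. These integrals stay bounded on bounded time intervals, so there is no first zero.
\end{proof}

\section{Stability of time-changed equations without sign conditions}

We first fix the terminology and prove a nonlocal Lyapunov criterion. The two integral tests and the global theorem are then deduced from it.

\begin{defn}
As in \cite{Mao,Wu}, the trivial solution of \eqref{sde} is
\begin{enumerate}
\item[1)] stochastically stable if $\mathbb P\{|X(t)|<r\text{ for all }t\ge0\}\to1$ as $x_0\to0$, for every $r>0$;
\item[2)] stochastically asymptotically stable if in addition $\mathbb P\{X(t)\to0\}\to1$ as $x_0\to0$;
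\item[3)] globally stochastically asymptotically stable if it is stochastically stable and $X(t)\to0$ almost surely for every $x_0$.
\end{enumerate}
We call it strongly unstable if there is $r>0$ such that $\mathbb P\{|X(t)|<r\text{ for all }t\ge0\}=0$ for every $x_0\ne0$.
\end{defn}

A \emph{Lyapunov function} is a continuous function $V$ on $\R_+\times\R_+\times\R^n$, of class $C^{1,1,2}$ where $x\ne0$, such that $V(t_1,t_2,0)=0$ and $V(t_1,t_2,x)\ge\mu(|x|)$. Here $\mu$ is nondecreasing and $\mu(r)>0$ for $r>0$. Put
\[
L_1V=V_{t_1}+V_x\rho,\qquad L_2V=V_{t_2}+V_xf+\tfrac12\operatorname{tr}(g^{T}V_{xx}g).
\]
For $x_0\ne0$ the process $W(t)=V(t,E_t,X(t))$ is continuous and positive, and the time-changed It\^o formula \cite{Kob,Wu} reads
\begin{equation}\label{ito}
\dd W=L_1V\,\dd t+L_2V\,\dd E_t+V_xg\,\dd B_{E_t}.
\end{equation}

\begin{defn}
A triple $(a,b,\sigma)$ consists of locally Lipschitz functions on $[0,\infty)$ that vanish at $0$ and are $C^1$ on some interval $(0,\delta_0]$. A Lyapunov function has type $(a,b,\sigma)$ below $\delta$ if \eqref{type} holds wherever $0<V<\delta$. The triple is stabilizing, for the given $U$, if the trivial solution is stochastically asymptotically stable for every equation \eqref{sde}, in every dimension, that has a Lyapunov function of this type below some $\delta>0$.
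\end{defn}

To each triple we attach the scalar \emph{model equation}
\begin{equation}\label{model}
\dd X=a(X)\,\dd t+b(X)\,\dd E_t+\sigma(X)\,\dd B_{E_t},
\end{equation}
in which the coefficients are taken constant on $[1,\infty)$ and extended as odd functions. For this equation $V=|x|$ satisfies \eqref{type} with equality below $1$. So a triple whose model equation is strongly unstable is not stabilizing.

For $0<v\le\delta$, let $u\mapsto\eta_u(v)$ be the solution of $\eta'=a(\eta)$, $\eta_0=v$, stopped on reaching $\delta$ from below. It is positive and monotone in $u$. For $\Phi\in C^2((0,\delta])$ and $0<v<\delta$, define
\begin{equation}\label{gen}
\cA\Phi(v)=\big(b(v)+d_0a(v)\big)\Phi'(v)+\tfrac12\sigma(v)^2\Phi''(v)+\int_0^\infty\big[\Phi(\eta_u(v))-\Phi(v)\big]\nu(\dd u).
\end{equation}
Call $\Phi$ \emph{admissible} if $\int|\Phi(\eta_u(v))-\Phi(v)|\,\nu(\dd u)$ is bounded on $[\varepsilon,\delta)$ for every $\varepsilon>0$. A bounded $\Phi$ is admissible, since the integrand is then $O(u\wedge1)$ uniformly on these intervals.

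\begin{lem}\label{decomp}
Let $V$ have type $(a,b,\sigma)$ below $\delta$, let $\Phi$ be admissible, and let $0<W(0)<R\le\delta$. Put $\tau=\inf\{t:W(t)\ge R\}$ and $Y_s=W(U_s\wedge\tau)$. Assume either that $\Phi$ is nondecreasing and concave, or that the equation is \eqref{model} with $V=|x|$ and $R=\delta\le1$. Then
\begin{equation}\label{dec}
\Phi(Y_s)=\Phi(Y_0)+\int_0^s\one_{\{Y_r<R\}}\cA\Phi(Y_r)\,\dd r-D_s+N_s ,
\end{equation}
where $D_0=N_0=0$, $D$ is nondecreasing, and $N$ is an $(\mathcal F_s)$-local martingale whose jumps are
\[
J_s=\one_{\{Y_{s-}<R\}}\big[\Phi(\eta_{\Delta U_s}(Y_{s-}))-\Phi(Y_{s-})\big].
\]
\end{lem}

\begin{proof}
By Lemma \ref{basic}, $Y$ is c\`adl\`ag and $(\mathcal F_s)$-adapted. By \eqref{ito}, $\dd\Phi(W(t\wedge\tau))=h_1\,\dd t+h_2\,\dd E_t+\dd M_t$, where $M$ is a stochastic integral with respect to $B_E$ and
\[
h_1=\one_{\{t<\tau\}}\Phi'(W)L_1V,\qquad
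h_2=\one_{\{t<\tau\}}\big[\Phi'(W)L_2V+\tfrac12\Phi''(W)|V_xg|^2\big].
\]
Taking $t=U_s$ and using Lemma \ref{basic} gives
\begin{equation}\label{dec0}
\Phi(Y_s)=\Phi(Y_0)+\int_0^s(d_0h_1+h_2)(U_r)\,\dd r+\sum_{r\le s}\big[\Phi(Y_r)-\Phi(Y_{r-})\big]+M_{U_s},
\end{equation}
with an absolutely convergent sum. Note that $U_r<\tau$ exactly when $Y_r<R$.

Let $\Phi$ be nondecreasing and concave. By \eqref{type}, the integrand in \eqref{dec0} is at most
\[
\one_{\{Y_r<R\}}\big[(b+d_0a)\Phi'+\tfrac12\sigma^2\Phi''\big](Y_r).
\]
Suppose that $Y_{r-}<R$. On $(U_{r-},U_r\wedge\tau)$ the clock $E$ is constant, so $W'=L_1V\le a(W)$ there. Comparison for ordinary differential equations gives
\begin{equation}\label{comp}
W(t)\le\eta_{t-U_{r-}}(Y_{r-}),\qquad U_{r-}\le t\le U_r\wedge\tau .
\end{equation}
Hence $Y_r\le\eta_{\Delta U_r}(Y_{r-})$. This is immediate if $\tau\ge U_r$. If $\tau<U_r$, the trajectory in \eqref{comp} has risen to $R=Y_r$, and by monotonicity it stays at or above $R$. Thus each term of the sum in \eqref{dec0} is at most $J_r$. For the model equation with $R=\delta$, the bounds on the integrand and on the terms of the sum are equalities, whatever $\Phi$ is.

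Let $D$ collect the differences in these two bounds. Since $Y$ is bounded away from zero on bounded time intervals and $\Phi$ is admissible,
\[
\sum_{r\le s}J_r-\int_0^s\one_{\{Y_r<R\}}\int_0^\infty\big[\Phi(\eta_u(Y_r))-\Phi(Y_r)\big]\nu(\dd u)\,\dd r
\]
is a local martingale by the compensation formula. Adding $M_{U_s}$ to it defines $N$.
\end{proof}

\begin{thm}\label{thm1}
Let $V$ have type $(a,b,\sigma)$ below $\delta$. Suppose that $\Phi\in C^2((0,\delta])$ is concave and strictly increasing, $\Phi(0+)=0$, and $\cA\Phi\le0$ on $(0,\delta)$. Then
\begin{equation}\label{bound}
\mathbb P\{W(t)\ge R\text{ for some }t\}\le\frac{\Phi(W(0))}{\Phi(R)},\qquad 0<W(0)<R<\delta,
\end{equation}
and the trivial solution of \eqref{sde} is stochastically stable.

Suppose also that $a$ has no zero in $(0,\delta)$, or that $\cA\Phi$ is bounded away from zero on compact subsets of $(0,\delta)$. Then $X(t)\to0$ almost surely on $\{W(t)<R\text{ for all }t\}$, and the trivial solution is stochastically asymptotically stable.
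\end{thm}

\begin{proof}
By \eqref{dec}, $\Phi(Y_0)+N$ is a nonnegative local martingale. It dominates both $\Phi(Y)$ and the nondecreasing process $D-\int\one_{\{Y<R\}}\cA\Phi(Y)\,\dd r$. It converges almost surely, and therefore
\begin{equation}\label{conv}
\Phi(Y_s)\text{ has a finite limit},\qquad J_s\to0,\qquad\int_0^\infty\one_{\{Y_r<R\}}|\cA\Phi(Y_r)|\,\dd r<\infty .
\end{equation}
The limit of $\Phi(Y_s)$ has mean at most $\Phi(Y_0)$ and equals $\Phi(R)$ on $\{\tau<\infty\}$. This proves \eqref{bound}. If $R<\mu(r)$, then $W<R$ implies $|X|<r$. Also $W(0)\to0$ as $x_0\to0$. Stochastic stability follows.

On $\{\tau=\infty\}$ the process $Y_s$ converges to some $Y_\infty\in[0,R]$. Suppose that $Y_\infty>0$. If $\cA\Phi$ is locally bounded away from zero, this contradicts the last part of \eqref{conv}. If $a$ has no zero, choose $u_0>0$ with $\bar\nu(u_0)>0$. There are arbitrarily large $s$ with $\Delta U_s>u_0$, and along them
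\begin{equation}\label{jumps}
|J_s|\ge|\Phi(\eta_{u_0}(Y_{s-}))-\Phi(Y_{s-})|\longrightarrow|\Phi(\eta_{u_0}(Y_\infty))-\Phi(Y_\infty)|>0 .
\end{equation}
This also contradicts \eqref{conv}. Hence $Y_\infty=0$. Finally, with $s=E_t$, inequality \eqref{comp} gives $\Phi(W(t))\le\Phi(Y_{s-})+|J_s|\to0$. So $X(t)\to0$.
\end{proof}

\begin{remark}
The choice $a=b=\sigma=0$, $\Phi(v)=v$ gives \cite[Theorem 3.1]{Wu}. There $V$ is defined only for $|x|<h$. It may be replaced by $\zeta V+1-\zeta$, where $\zeta(x)\in[0,1]$ is a smooth cut-off supported in that ball and equal to one near the origin. The new function agrees with $V$ wherever it is small enough.
\end{remark}

The necessity statements below rest on the following counterpart of Theorem \ref{thm1}.

\begin{lem}\label{unstable}
Let $a$ have no zero in $(0,\delta]$, where $\delta\le1$. Suppose that $\Psi\ge0$ is admissible and strictly decreasing, $\Psi(0+)=\infty$, and $\cA\Psi\le0$ on $(0,\delta')$ for some $\delta'\in(0,\delta]$. Then the trivial solution of \eqref{model} is strongly unstable.
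\end{lem}

\begin{proof}
Let $0<|x_0|<\delta'/2$. Apply Lemma \ref{decomp} to $\Psi$ with $R=\delta$, and stop at $S=\inf\{s:Y_s\ge\delta'\}$. As in \eqref{conv}, almost surely on $\{S=\infty\}$ the process $\Psi(Y_s)$ has a finite limit and $J_s\to0$. On the event that $|X(t)|<\delta'/2$ for all $t$, it follows that $Y_s\to Y_\infty\in(0,\delta'/2]$. Now \eqref{jumps}, with $\Psi$ in place of $\Phi$, shows that this event is null.
\end{proof}

From now on $a$ has no zero in $(0,\delta]$, where $\delta\le\delta_0\wedge1$. Fix a function $A\ge1$ on $(0,\delta]$ and define $\ell$ and $\xi$ so that
\begin{equation}\label{A}
A'=-\frac1{|a|},\qquad\ell=|a|A,\qquad\xi=\log A,\qquad\text{and hence}\quad\xi'=-\frac1\ell .
\end{equation}
Up to a constant, $A(v)$ is the travel time of the flow $\eta$ between $v$ and $\delta$. We shall decrease $\delta$ freely, keeping $A$ fixed. Since $a$ is Lipschitz, $A(0+)=\infty$, so $\int_0\dd v/\ell=\infty$. Consequently, for $p\ge0$,
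\begin{equation}\label{small}
\text{if $\textstyle\int_0p<\infty$ and $p\ell$ is monotone near $0$, then $p(v)\ell(v)\to0$ as $v\downarrow0$.}
\end{equation}

The next theorem treats a restoring drift in physical time, $a<0$. For $\theta>0$ put $n_v(y)=\bar\nu\big(A(v)(e^y-1)\big)$ and
\begin{equation}\label{Q}
Q(v,\theta)=\frac{b(v)}{\ell(v)}+\frac{\sigma(v)^2}{2\ell(v)^2}\big(\theta-\ell'(v)\big)-\frac{d_0}{A(v)}-\int_0^\infty e^{-\theta y}n_v(y)\,\dd y .
\end{equation}
For the $\beta$-stable subordinator $d_0=0$, and the substitution $w=e^{-y}$ gives a beta integral:
\begin{equation}\label{beta}
\int_0^\infty e^{-\theta y}n_v(y)\,\dd y=\frac{\Gamma(\beta+\theta)}{\Gamma(1+\theta)}\,A(v)^{-\beta}.
\end{equation}
In general $Q$ is continuous and strictly increasing in $\theta$. Define the \emph{index} of the triple by
\[
\gamma(v)=\sup\{\theta\in(0,1]:Q(v,\theta)\le0\},\qquad\sup\emptyset=0,
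\]
and for any locally bounded Borel function $\gamma_0$ put
\[
I(\gamma_0)=\int_0^\delta\exp\Big(-\int_v^\delta\frac{\gamma_0(y)}{\ell(y)}\,\dd y\Big)\frac{\dd v}{\ell(v)} .
\]
Whether $I(\gamma_0)$ is finite depends only on the values of $\gamma_0$ near $0$.

\begin{thm}\label{thm2}
Let $a<0$ on $(0,\delta]$.
\begin{enumerate}
\item[1)] If some nondecreasing $\gamma_0:(0,\delta]\to[0,1]$ satisfies $\gamma_0\le\min(\gamma,\ell')$ near $0$ and $I(\gamma_0)<\infty$, then $(a,b,\sigma)$ is stabilizing.
\item[2)] Assume \eqref{T1}. If some nondecreasing $\gamma_0:(0,\delta]\to[0,1]$ satisfies $\gamma_0\ge\gamma$ near $0$ and $I(\gamma_0)=\infty$, then the trivial solution of \eqref{model} is strongly unstable.
\item[3)] Assume \eqref{T1}, and let $\gamma$, $\ell'$ and $\gamma-\ell'$ be monotone near $0$. Then $(a,b,\sigma)$ is stabilizing if and only if $I(\gamma)<\infty$. If $I(\gamma)=\infty$, the trivial solution of \eqref{model} is strongly unstable.
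\end{enumerate}
\end{thm}

\begin{proof}
Let $k$ be a positive $C^1$ function on $[\xi(\delta),\infty)$, and let $\Phi'=k(\xi)/\ell$. Then $\Phi''=-(k'(\xi)+\ell'k(\xi))/\ell^2$. Since $A(\eta_u(v))=A(v)+u$, Tonelli's theorem gives
\[
\int_0^\infty\big[\Phi(v)-\Phi(\eta_u(v))\big]\nu(\dd u)=\int_0^\infty k(\xi+y)\,n_v(y)\,\dd y ,
\]
where $\xi=\xi(v)$. Hence, for every $\theta>0$,
\begin{equation}\label{key}
\cA\Phi(v)=k(\xi)Q(v,\theta)-\frac{\sigma^2}{2\ell^2}\big(k'(\xi)+\theta k(\xi)\big)
-\int_0^\infty\big(k(\xi+y)-e^{-\theta y}k(\xi)\big)n_v(y)\,\dd y .
\end{equation}

In parts 1) and 2), decrease $\delta$ so that the assumed inequality holds on $(0,\delta]$. Define $G$ by $G(\xi(v))=\gamma_0(v)$ and extend it to the left by a constant. Then $G$ is nonincreasing and
\[
I(\gamma_0)=\int_{\xi(\delta)}^\infty\exp\Big(-\int_{\xi(\delta)}^zG\Big)\dd z .
\]
Fix a smooth probability density $\chi$ supported in $(0,1)$.

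1) The function $G$ is positive, since otherwise it would vanish eventually and $I(\gamma_0)$ would be infinite. Put $G_1(z)=\int G(z+y)\chi(y)\,\dd y$. This function is smooth and nonincreasing, and $G(z+1)\le G_1(z)\le G(z)$. Thus $G-G_1$ is integrable at infinity, and so is $k(z)=\exp(-\int_{\xi(\delta)}^zG_1)$. Set
\[
\Phi(v)=\int_{\xi(v)}^\infty k(z)\,\dd z .
\]
Then $\Phi(0+)=0$, $\Phi'>0$, and $\Phi''=k(\xi)(G_1(\xi)-\ell')/\ell^2\le0$.

Take $\theta=G_1(\xi(v))$ in \eqref{key}. Since $0<\theta\le\gamma(v)$, we have $Q(v,\theta)\le0$. The second term vanishes. Since $G_1$ is nonincreasing, $k(\xi+y)\ge e^{-\theta y}k(\xi)$. So $\cA\Phi\le0$, and Theorem \ref{thm1} applies.

2) Here $G(z)\to0$ as $z\to\infty$, because $I(\gamma_0)=\infty$. Put $G_2(z)=e^{-z}+\int G(z-y)\chi(y)\,\dd y$. This function is smooth and decreases to zero, and $G_2-G$ is positive and integrable at infinity. With $C$ from \eqref{T1}, decrease $\delta$ until $G_2\le\min(1,1/(2C))$ on $[\xi(\delta),\infty)$. Define
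\[
k(z)=\big(1+2CG_2(z)\big)\exp\Big(-\int_{\xi(\delta)}^zG_2\Big),\qquad
\Psi(v)=\int_{\xi(\delta)}^{\xi(v)}k(z)\,\dd z .
\]
The bounded prefactor does not affect the divergence of the integral, so $\Psi(0+)=\infty$. Its purpose is to reverse the sign of the last term in \eqref{key}.

The substitution $u=A(v)(e^y-1)$ has $\dd y=\dd u/(A(v)+u)\le\dd u/(1+u)$. Hence \eqref{T1} gives
\begin{equation}\label{tail}
\int_y^\infty n_v\le Cn_v(y)\quad(y>0),\qquad\int_0^\infty n_v\le\int_0^\infty\frac{\bar\nu(u)}{1+u}\,\dd u<\infty .
\end{equation}
As $k$ is bounded, $\Psi$ is admissible.

Fix $v$, and apply \eqref{key} to $\Phi=-\Psi$ with $\theta=G_2(\xi(v))$. Since $\gamma(v)<\theta\le1$, we have $Q(v,\theta)>0$. Since $G_2'\le0$, we have $k'(\xi)+\theta k(\xi)\le0$. To estimate the last term, put
\[
\Delta(y)=\theta-G_2(\xi+y)\in[0,\theta],\qquad P(y)=\exp\Big(\int_0^y\Delta\Big),\qquad\tilde n(y)=e^{-\theta y}n_v(y).
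\]
Because $2C\theta\le1$,
\[
\frac{k(\xi+y)}{k(\xi)}=e^{-\theta y}P(y)\Big(1-\frac{2C\Delta(y)}{1+2C\theta}\Big)\le e^{-\theta y}P(y)\big(1-C\Delta(y)\big).
\]
The first inequality of \eqref{tail} also holds for $\tilde n$. As $P'=P\Delta$, Tonelli's theorem gives
\[
\int_0^\infty(P-1)\,\tilde n\,\dd y=\int_0^\infty P(y)\Delta(y)\Big(\int_y^\infty\tilde n\Big)\dd y\le C\int_0^\infty P\Delta\,\tilde n\,\dd y .
\]
These integrals are finite because $P\tilde n\le n_v$. The last two displays show that
\[
\int_0^\infty\big(k(\xi+y)-e^{-\theta y}k(\xi)\big)n_v(y)\,\dd y\le0 .
\]
Therefore $\cA(-\Psi)\ge0$, and Lemma \ref{unstable} applies.

3) A monotone function with values in $[0,1]$ is, near $0$, either nondecreasing or bounded below by a positive constant. Positive constants have finite $I$. So if $I(\gamma)=\infty$, then $\gamma$ is nondecreasing near $0$, and 2) applies with $\gamma_0=\gamma$.

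Let $I(\gamma)<\infty$. Since $\ell'$ is monotone near $0$, so is $\ell$. By \eqref{small} with $p=1$ we get $\ell(0+)=0$, and hence $\ell'\ge0$ near $0$. Direct integration gives $I(\ell')=\delta/\ell(\delta)<\infty$. Since $\gamma-\ell'$ is monotone, $\min(\gamma,\ell')$ coincides near $0$ with $\gamma$ or with $\ell'$. It is therefore monotone near $0$ and has finite $I$. Part 1) applies with $\gamma_0$ equal to this minimum or to a positive constant.
\end{proof}

We turn to a repelling drift in physical time, $a>0$. Now one long trapping period can carry the solution away from the origin, and the test takes a different form.

\begin{thm}\label{thm3}
Let $a>0$ on $(0,\delta]$, let $p\in C^1((0,\delta])$ be positive, and put
\[
\mathcal Mp=bp+\tfrac12\sigma^2p'+\phi(1/A).
\]
\begin{enumerate}
\item[1)] If $\mathcal Mp\le0$, $p$ is nonincreasing, $\int_0^\delta p<\infty$ and $p\ell\to0$ at $0$, then $(a,b,\sigma)$ is stabilizing.
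\item[2)] Assume \eqref{T2}. If $\mathcal Mp\ge0$ and $\int_0^\delta p=\infty$, then the trivial solution of \eqref{model} is strongly unstable.
\item[3)] Assume \eqref{T2}. Let $\mathcal Mp=0$, and let $p$, $\ell$ and $p\ell$ be monotone near $0$. Then $(a,b,\sigma)$ is stabilizing if and only if $\int_0^\delta p<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
For $v<y<\delta$ we have $\eta_u(v)>y$ exactly when $u>A(v)-A(y)$. So if $\Phi'=p$, then
\begin{equation}\label{up}
\cA\Phi=\mathcal Mp-\phi(1/A)+K,\qquad K(v)=d_0a(v)p(v)+\int_v^\delta p(y)\,\bar\nu\big(A(v)-A(y)\big)\,\dd y .
\end{equation}

1) Decrease $\delta$ until $\int_0^\delta p\le\frac18$ and $p\ell\le\frac18$ on $(0,\delta]$. Fix $v$, and write $z=A(v)$ and $H=z^{-1}\int_0^{z/2}\bar\nu$. The first term of $K(v)$ is at most $d_0/(8z)$.

The part of the integral where $A(y)\le z/2$ is at most $\bar\nu(z/2)/8\le H/4$. In the remaining part substitute $u=z-A(y)\in(0,z/2)$, so that $\dd y=a(y)\,\dd u$. There $p(y)a(y)=p(y)\ell(y)/A(y)\le1/(4z)$, so this part is also at most $H/4$. By \eqref{phi},
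\[
K(v)\le\frac{d_0}z+\frac H2\le\frac{d_0}z+e^{-1/2}H\le\phi(1/z).
\]
Thus $\Phi(v)=\int_0^vp$ satisfies the hypotheses of Theorem \ref{thm1}.

2) Let $\Psi(v)=\int_v^\delta p$. It is admissible because $\eta_u(v)\in[v,\delta]$, and $\Psi(0+)=\infty$. Since $K(v)\ge\bar\nu(A(v))\Psi(v)$, identity \eqref{up} for $\Phi=-\Psi$ and \eqref{T2} give
\[
\cA\Psi\le\phi(1/A)-\bar\nu(A)\Psi\le\bar\nu(A)\,(C-\Psi).
\]
The right side is nonpositive near $0$, so Lemma \ref{unstable} applies.

3) Necessity follows from 2). Let $\int_0^\delta p<\infty$. By \eqref{small}, both $p\ell$ and $\ell$ tend to $0$. If $p$ is nonincreasing near $0$, use 1). Otherwise decrease $\delta$ so that $p'\ge0$ on $(0,\delta]$. Then $bp\le-\phi(1/A)$, so $b<0$ and $b\,p(\delta)\le-\phi(1/A)$. Now 1) applies to the constant function $p(\delta)$.
\end{proof}

The equation $\mathcal Mp=0$ can be solved explicitly. If $\sigma\equiv0$ and $b<0$, then $p=\phi(1/A)/|b|$. If $\sigma$ has no zero in $(0,\delta]$, a positive solution is
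\begin{equation}\label{p}
p(v)=\varpi(v)\Big(1+\int_v^\delta\frac{2\phi(1/A(y))}{\sigma(y)^2\varpi(y)}\,\dd y\Big),\qquad
\varpi(v)=\exp\Big(\int_v^\delta\frac{2b(y)}{\sigma(y)^2}\,\dd y\Big).
\end{equation}

The next theorem gives global stability, and allows $L_2V$ to be positive everywhere off the origin.

\begin{thm}\label{thm4}
Assume \eqref{T2}. Let $V$ have type $(a,b,\sigma)$ below every level, where $a<0$ on $(0,\infty)$ and the hypothesis of Theorem \ref{thm2}, part 1), holds. Put
\[
T(v)=1+\int_1^{v\vee1}\frac{\dd y}{|a(y)|},\qquad m(v)=\inf_{0<y\le v}\frac{\phi(1/T(y))}{1+b^+(y)} .
\]
If $\int_1^\infty m=\infty$, then the trivial solution of \eqref{sde} is globally stochastically asymptotically stable. The integral diverges, in particular, if $a(v)\le-c_1v$ and $b(v)\le c_2v$ for large $v$, with $c_1,c_2>0$.
\end{thm}

\begin{proof}
For $a<0$ and increasing $\Phi$, the operator does not depend on $\delta$ and equals
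\begin{equation}\label{down}
\cA\Phi(v)=(b+d_0a)\Phi'+\tfrac12\sigma^2\Phi''-\int_0^v\Phi'(y)\,\bar\nu\Big(\int_y^v\frac{\dd w}{|a(w)|}\Big)\dd y .
\end{equation}
Let $\Phi$ be the function constructed in part 1) of the proof of Theorem \ref{thm2}. Rename its domain $(0,2\delta]$, with $2\delta\le1$. The function $m_1(v)=\int m(v+y)\chi(y)\,\dd y$ is smooth, positive, nonincreasing, at most $m$, and not integrable at infinity.

Choose a smooth nonincreasing $\omega$ equal to $1$ on $(0,\delta]$ and to $0$ on $[3\delta/2,\infty)$. Choose $c>0$ with $cm_1\le\Phi'(2\delta)$. Then $p=\omega\Phi'+(1-\omega)cm_1$ is positive, nonincreasing and $C^1$ on $(0,\infty)$, and $p\le C_1m$ on $[\delta,\infty)$ for some $C_1$. For $0<\varepsilon<1$ put
\[
\omega_\varepsilon(v)=\varepsilon+(1-\varepsilon)\omega(2v),\qquad\Phi_\varepsilon(v)=\int_0^v\omega_\varepsilon(y)p(y)\,\dd y .
\]
The function $\Phi_\varepsilon$ is concave, strictly increasing and unbounded. Since $\omega_\varepsilon$ is nonincreasing, \eqref{down} gives $\cA\Phi_\varepsilon\le\omega_\varepsilon\cA\Phi\le0$ on $(0,\delta)$.

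For $v\ge\delta$, keep only $y\in[\delta/4,\delta/2]$ in \eqref{down}. With $C_2=1+\int_{\delta/4}^1\dd w/|a(w)|$ this gives
\[
\cA\Phi_\varepsilon(v)\le\varepsilon C_1\phi(1/T(v))-\big(\Phi(\delta/2)-\Phi(\delta/4)\big)\,\bar\nu(C_2T(v)).
\]
By \eqref{T2} and the concavity of $\phi$, we have $\bar\nu(C_2T)\ge\phi(1/T)/(CC_2)$. So $\cA\Phi_\varepsilon\le0$ on $(0,\infty)$ for small $\varepsilon$. Theorem \ref{thm1} now applies at every level. It gives stochastic stability and
\[
\mathbb P\{X(t)\to0\}\ge1-\frac{\Phi_\varepsilon(W(0))}{\Phi_\varepsilon(R)}\longrightarrow1\qquad(R\to\infty).
\]

For the last assertion, $T(v)=O(\log v)$ and $\phi(1/T)\ge\phi(1)/T$. Hence $m(v)$ is at least a positive multiple of $1/(v\log v)$ for large $v$.
\end{proof}

For the stable subordinators of \cite{Wu}, the side conditions of Theorems \ref{thm2} and \ref{thm3} disappear in a large class of triples. Call a function \emph{elementary} if, for small $v>0$, it is obtained from $v$ and real constants by finitely many arithmetic operations and compositions with $\exp$, $\log$ and real analytic functions restricted to compact intervals. Real powers and functions analytic at $0$ are elementary.

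\begin{corr}\label{cor}
Let $U$ be $\beta$-stable, and let $(a,b,\sigma)$ be a triple of elementary functions with $a\not\equiv0$ near $0$. The triple is stabilizing if and only if one of the following holds near $0$:
\begin{enumerate}
\item[1)] $a<0$ and $I(\gamma)<\infty$;
\item[2)] $a>0$, $\sigma\ne0$, and the function \eqref{p} is integrable;
\item[3)] $a>0$, $\sigma\equiv0$, $b<0$, and $A^{-\beta}/|b|$ is integrable.
\end{enumerate}
In all other cases the trivial solution of \eqref{model} is strongly unstable.
\end{corr}

\begin{proof}
We use three published facts. The real field with $\exp$ and the restricted analytic functions is o-minimal \cite{DMM}. It has an o-minimal expansion in which antiderivatives of continuous definable functions on intervals are definable \cite{Spe}. In an o-minimal structure, a definable function on $(0,\delta)$ is monotone near $0$, and near $0$ it is positive, negative or identically zero \cite[Chapter 3]{vdD}.

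The functions $a,b,\sigma,A,\ell,\ell'$ and \eqref{p} are thus definable near $0$. By \eqref{beta} so is $\gamma$, because $\Gamma(\beta+\theta)/\Gamma(1+\theta)$ is analytic on a neighbourhood of $[0,1]$. Hence all monotonicity assumptions of Theorems \ref{thm2} and \ref{thm3} hold, as do \eqref{T1} and \eqref{T2}. The only case not covered by part 3) of these theorems is $a>0$, $\sigma\equiv0$, $b\ge0$. There Theorem \ref{thm3}, part 2), applies with $p(v)=1/v$.
\end{proof}

Solutions of a scalar equation never cross the origin. Applied on each half-line, Corollary \ref{cor} therefore decides the stability of every scalar autonomous equation \eqref{sde} with a stable subordinator, elementary coefficients and an isolated zero of $\rho$ at the origin.

\section{Examples}

In this section $U$ is $\beta$-stable. The first example gives the phase diagram for power laws. The second looks inside the critical window.

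\begin{exam}\label{ex1}\rm
Consider a scalar equation that near the origin has the form
\begin{equation}\label{power}
\dd X=\rho_0|X|^qX\,\dd t+f_0|X|^\kappa X\,\dd E_t+g_0|X|^{\kappa/2}X\,\dd B_{E_t},
\end{equation}
where $q>0$, $\kappa\ge0$, $\rho_0\ne0$ and $(f_0,g_0)\ne(0,0)$. Put $\lambda=f_0-g_0^2/2$. The table gives the exact condition for the triple $(\rho_0v^{1+q},f_0v^{1+\kappa},g_0v^{1+\kappa/2})$ to be stabilizing. When the condition fails, \eqref{power} is strongly unstable.
\[
\begin{array}{c|ccc}
 &\kappa<q\beta&\kappa=q\beta&\kappa>q\beta\\\hline
\rho_0<0&\lambda<0&\lambda<\Gamma(\beta)\,q^{\beta-1}|\rho_0|^\beta&\text{always}\\
\rho_0>0&\lambda<0&\text{never}&\text{never}
\end{array}
\]
To verify it, take $A(v)=v^{-q}/(q|\rho_0|)$, so that $\ell(v)=v/q$.

Let $\rho_0<0$. By \eqref{Q} and \eqref{beta},
\[
Q(v,\theta)=qv^\kappa\Big(\lambda+\frac{qg_0^2\theta}2\Big)-(q|\rho_0|)^\beta v^{q\beta}\,\frac{\Gamma(\beta+\theta)}{\Gamma(1+\theta)} .
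\]
Under the conditions in the first row, $\gamma$ is bounded below by a positive constant near $0$, and Theorem \ref{thm2}, part 1), applies. Otherwise $\gamma=0$ near $0$, unless $\kappa<q\beta$ and $\lambda=0$. In that case $g_0\ne0$ and $\gamma(v)=O(v^{q\beta-\kappa})$. Either way part 2) applies.

Let $\rho_0>0$. For $p(v)=cv^{\varepsilon-1}$,
\[
\mathcal Mp(v)=c\big(\lambda+\varepsilon g_0^2/2\big)v^{\kappa+\varepsilon}+(q\rho_0)^\beta v^{q\beta}.
\]
If $\lambda<0$ and $\kappa<q\beta$, Theorem \ref{thm3}, part 1), applies with $c=1$ and small $\varepsilon>0$. Otherwise part 2) applies with $\varepsilon=0$ and small $c>0$.

Suppose that $0<\kappa<q$. If $\rho_0<0<\lambda$, equation \eqref{power} is stable for $\beta<\kappa/q$ and unstable for $\beta>\kappa/q$. If $\lambda<0<\rho_0$, it is stable exactly for $\beta>\kappa/q$. The conditions $L_1V\le0$, $L_2V\le0$ would give stability for every $\beta$. So in these cases \emph{no} Lyapunov function satisfies the stability criteria of \cite{Wu,NN1}, even when the equation is stable.

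Finally, under \eqref{sample} the function $V=|x|^2$ has type $(-2v^{1+q/2},\,2cv^{1+q\beta/2},\,0)$. For $c>0$ the first row of the table shows that this triple is stabilizing exactly when $c<\Gamma(\beta)q^{\beta-1}$, and smaller $c$ only strengthens \eqref{sample}. At equality, \eqref{power} with $\rho_0=-1$, $f_0=c$, $g_0=0$ and $\kappa=q\beta$ satisfies \eqref{sample} and is strongly unstable. This proves the statement made in the introduction.
\end{exam}

\begin{exam}\rm
Let $\beta=1/2$ and $c>0$, and consider an equation that near the origin reads
\[
\dd X=-X^3\,\dd t+\sqrt{\frac\pi2}\,\Big(1-\frac c{\log(1/|X|)}\Big)|X|X\,\dd E_t .
\]
Its leading terms lie exactly on the threshold of Example \ref{ex1}. Here $A(v)=1/(2v^2)$ and $\ell(v)=v/2$. With $L=\log(1/v)$, the index is determined for small $v$ by
\[
\frac{\Gamma(\frac12+\gamma)}{\Gamma(1+\gamma)}=\sqrt\pi\,\Big(1-\frac cL\Big).
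\]
The left side equals $\sqrt\pi\,(1-2\gamma\log2+O(\gamma^2))$, so $\gamma=c/(2L\log2)+O(L^{-2})$. Since $\dd v/\ell=-2\,\dd L$, the integral $I(\gamma)$ converges exactly when $\int^\infty L^{-c/\log2}\,\dd L$ does. By Corollary \ref{cor}, the trivial solution is stochastically asymptotically stable if $c>\log2$, and strongly unstable if $0<c\le\log2$.
\end{exam}

\end{document}
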